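# Probability Estimation for Quantum States and the Existence of EFI Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** If one-way functions do not exist, the output probabilities of every efficient classical sampler can be estimated efficiently. Cavalar, Goldin, Gray, Hiroka, Hsieh and Morimae use a one-sided form of this fact to verify distributions through Kolmogorov complexity. They give up that approach in the quantum setting, where no one-sided estimator is available.

We ask whether probability estimation extends to mixed quantum states, and show that it does exactly when infinitely-often EFI pairs do not exist. In that case every efficiently generatable state $\rho$ has an efficiently measurable Hamiltonian $H$ with $\operatorname{Tr}e^{-H}\le 1$ and $\operatorname{Tr}H\rho\le S(\rho)+\varepsilon$, for any inverse polynomial $\varepsilon$. Equivalently, every efficiently generatable state is close to the Gibbs state of an efficient Hamiltonian. The reduction is uniform. The estimator never understates the entropy of any input, including inputs that cannot be generated efficiently.

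As applications, we characterize EFI pairs by the hardness of measuring a time-bounded form of Gács complexity, and we make Aaronson's verifier work for mixed states. The proof turns a distinguisher into an energy function and thermalizes copies of the state one at a time.

## 1 Introduction

Given a sampler $\mathcal D$ and an output $x$, probability estimation asks for an approximation of $\Pr[x\leftarrow\mathcal D]$. For classical samplers, its average-case hardness characterizes one-way functions [IL90, IRS22]. For quantum samplers with classical outputs, it characterizes one-way puzzles [CGGH25, HM25, KT25].

Cavalar et al. [CGG+25] apply probability estimation to identity testing against efficient, possibly correlated sources. Their classical verifier follows Aaronson [Aar14]. It compares the estimated value of $-\log\Pr[x_1,\dots,x_s\leftarrow\mathcal D^{\otimes s}]$ with the time-bounded Kolmogorov complexity of the samples.

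**On the direction of the error.** An estimator that is accurate on honest outputs is not enough for this purpose. It may assign large probabilities to a great many strings that $\mathcal D$ never produces, and an adversary can submit those. Classical estimators can be made one-sided. The lack of a quantum counterpart leads [CGG+25] to a different verifier for quantum distributions and states.

**Quantum states.** For a mixed state $\rho$, the function $-\log\Pr[x\leftarrow\mathcal D]$ becomes the observable $-\log\rho$. Its eigenbasis is unknown, the eigenvalues of $\rho$ can be exponentially small, and an input cannot be copied. Still, it is the observable that Aaronson's verifier would have to measure. We ask:

> *When can $-\log\rho$ be measured efficiently, with a guarantee that holds on every input?*

### 1.1 Our Results

Logarithms are natural and $S$ is the von Neumann entropy. A *sampler* is a uniform quantum polynomial-time (QPT) algorithm that outputs a mixed state. An operator is *efficient* if it has uniform polynomial-size block-encodings (Definition 2.3). An efficient Hamiltonian can be simulated, and can be measured on a single copy to any inverse-polynomial precision.

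#### 1.1.1 Probability Estimation for Quantum States

**Definition 1.1.** An *$\varepsilon$-estimator* for a state $\rho$ is a Hermitian operator $H$ with two properties.

- **Accuracy:** $\operatorname{Tr}H\rho\le S(\rho)+\varepsilon$.
- **One-sidedness:** $\operatorname{Tr}H\omega\ge S(\omega)$ for every state $\omega$. Equivalently, $\operatorname{Tr}e^{-H}\le 1$.

For a classical distribution, this asks for estimates that sum to at most one over *all* strings and have nearly optimal log-loss. The conditions imply $\|\rho-e^{-H}\|_1\le3\sqrt\varepsilon$ for $\varepsilon\le1$. The one-sidedness is not pointwise, as the classical one is. Instead, $H$ is the exact negative logarithm of an operator close to $\rho$, which suffices for verification.

**Theorem 1.2 (Restated in Theorem 5.1).** *The following are equivalent.*

1. *Infinitely-often EFI pairs do not exist.*
2. *Every sampler has an efficient $\varepsilon$-estimator, for every inverse polynomial $\varepsilon$.*
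3. *For every sampler and every inverse polynomial $\varepsilon$, the output is $\varepsilon$-close in trace norm to the Gibbs state $e^{-H}/\operatorname{Tr}e^{-H}$ of an efficient Hamiltonian $H$.*

Condition 1 promises only some inverse-polynomial advantage in distinguishing two nearly orthogonal, efficiently generated states. Condition 2 constrains $H$ on the whole Hilbert space. No classical or quantum advice is used in either direction.

#### 1.1.2 Meta-Complexity of Quantum States

The measure $quK^t$ of [CGG+25] is the negative logarithm of the output distribution of a random $t$-time quantum program. If the final measurement is omitted, the program outputs a state $\mu^t$. The observable $\mathbf K^t=-\log\mu^t$ is a time-bounded form of Gács complexity [Gác01].

**Theorem 1.3 (Restated in Theorem 6.1).** *Infinitely-often EFI pairs do not exist if and only if, for every polynomial $t$, an efficient observable approximates $\mathbf K^t$ on $\mu^t$ with root-mean-square error $\sqrt n$. In that case every inverse-polynomial error is achievable.*

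#### 1.1.3 Quantum State Verification

**Theorem 1.4 (Restated in Theorem 7.1).** *If infinitely-often EFI pairs do not exist, then every efficiently generatable mixed state is adaptively verifiable in the sense of [CGG+25]. The verifier is also sound against computationally unbounded adversaries whose min-entropy per register is close to the entropy of the target.*

In [CGG+25, Theorem 1.7], the hardness of state verification is placed between EFI pairs and weak non-uniform EFI pairs. Together with their Proposition 6.7, Theorem 1.4 identifies it with the former.

### 1.2 Technical Overview

**Starting point: a test on many copies.** Known amplification and extraction techniques give a test that accepts $\rho^{\otimes N}$ and rejects all states of noticeably larger min-entropy. Multiply its rejection operator by the number of qubits and call the result $\Phi$. Then $\rho^{\otimes N}$ minimizes the free energy $\operatorname{Tr}\Phi\omega-S(\omega)$ up to an error $N\delta$. The task is to extract a single-copy Hamiltonian from $\Phi$.

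**Why boosting does not apply.** Classically one would use multiplicative weights, as in [VZ12, VZ13]. Each round fills the other inputs of the test with samples from the current hypothesis and hardwires them. In our setting the hypothesis is a Gibbs state, which we do not know how to prepare. Even if we did, each use of a distinguisher would consume its samples, so the costs of successive rounds would multiply.

**Thermalizing one copy at a time.** Let $\Phi_j$ be $\Phi$ averaged over honest copies in the registers after $j$. At step $j$ we append a fresh copy and perform one thermalization move for $\Phi_j$ on the first $j$ registers. The move attempts a fixed flip $A$ on the new register and pays for it from a thermal battery.

The drops in free energy telescope to at most $N\delta$, so a typical step dissipates almost nothing. We show that in such a step the evolution of $A$ under $\Phi_j$ agrees with its evolution under $-\log$ of the current state. The error does not depend on $\|\Phi_j\|$, which matters because $\|\Phi_j\|$ can be much larger than $1/\delta$. The new copy is independent of the old ones, so we obtain $\rho^{iu}A\rho^{-iu}$. The operators $\Phi_j$ are fixed in advance, and the costs of the steps add.

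**Making the error one-sided.** Write $m\log2-S(\omega)$ as a sum of relative entropies, one for each of the $m$ qubits. Kosaki's variational formula [Kos86] bounds each term from below by a linear function of $\omega$, for *any* choice of certain auxiliary operators. We build these operators from the evolutions just obtained. The resulting bound is valid on every state and nearly tight on $\rho$.

### 1.3 Related Works

**Meta-complexity.** The closest work is [CCC+25]. It characterizes EFI pairs by a promise problem for a smoothed, time-unbounded Gács complexity on non-uniformly samplable states, and asks about other characterizations, including time-bounded ones. Batra [Bat26] proves that EFI pairs are equivalent to single-copy pseudorandom states, and [Sha26] characterizes infinitely-often EFI pairs through the complexity of classical shadows. Our characterizations concern the observable itself, with no promise and with inverse-polynomial accuracy. We take from [CCC+25] the use of quantum extractors and of a flagged pair with an entropy gap.

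**Cryptography.** Lemma 3.2 is essentially the combination of the combiner of [HKNY24], which uses the duality of [HMY23], with the quantum XOR lemma of [BQSY24]. We include a short proof because we need one algorithm that works for all indices. Averaging a distinguisher over the remaining coordinates goes back to Levin's proof of the XOR lemma [Lev87]. The classical link between log-loss and pseudoentropy is due to Vadhan and Zheng [VZ12]. A non-uniform quantum min-max theorem appears in [CCL+17].

**Thermalization.** Deriving equilibrium conditions from the impossibility of extracting work goes back to Pusz and Woronowicz [PW78]. Bergamaschi, Chen and Vazirani [BCV25] relate small dissipation to approximate detailed balance for few-body Hamiltonians. Our move combines the operator Fourier transform [CKBG23] with a battery in the style of Creutz [Cre83]. Kosaki-type formulas have been used to certify entropy in device-independent cryptography [BFF24].

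### 1.4 Open Problems

Our Hamiltonians are given by circuits, and we do not know how much more structure they can be made to have. We also leave open whether one efficient estimator can have negligible error $\varepsilon$.

### 1.5 Paper organization

Section 2 fixes the model. Section 3 constructs the many-copy test, and Section 4 analyzes thermalization. Section 5 proves Theorem 1.2. Sections 6 and 7 contain the applications.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms. Trace distance is $\mathsf{TD}$, fidelity is $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$, and relative entropy is $D(\cdot\|\cdot)$.

The security parameter $n$ is usually suppressed. A sampler may take an index from a polynomial-size set. All algorithms then receive the index, and "for all sufficiently large $n$" is uniform in it.

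We use the following standard facts.

- (Gibbs) $\min_\omega\,(\operatorname{Tr}H\omega-S(\omega))=-\log\operatorname{Tr}e^{-H}$.
- (Pinsker) $D(\rho\|\sigma)\ge\frac12\|\rho-\sigma\|_1^2$.
- (Powers–Størmer) $\|\sqrt X-\sqrt Y\|_2^2\le\|X-Y\|_1$ for $X,Y\ge0$.
- If $X,Y$ are Hermitian and the complex function $\phi$ is $L$-Lipschitz on the union of their spectra, then $\|\phi(X)-\phi(Y)\|_2\le L\|X-Y\|_2$.

Let $H$ be an $\varepsilon$-estimator for $\rho$, with $\varepsilon\le1$, and put $Z=\operatorname{Tr}e^{-H}$. Then $0\le D(\rho\|e^{-H}/Z)\le\varepsilon+\log Z$. Hence $e^{-\varepsilon}\le Z\le1$, and
$$\|\rho-e^{-H}/Z\|_1\le\sqrt{2\varepsilon},\qquad\|\rho-e^{-H}\|_1\le3\sqrt\varepsilon.\tag{1}$$

**Lemma 2.1 (Typicality [HR11]).** *Let $\rho$ be an $m$-qubit state and $0<\theta\le1$. If $N$ exceeds a sufficiently large constant times $nm^2/\theta^2$, then all but $4^{-n}$ of the weight of $\rho^{\otimes N}$ lies on eigenvalues in $[e^{-N(S(\rho)+\theta)},e^{-N(S(\rho)-\theta)}]$.*

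### 2.2 Cryptography

**Definition 2.2 (cf. [BCQ23]).** An *infinitely-often EFI pair* is a pair of samplers $(\rho_0,\rho_1)$ with $\mathsf{TD}(\rho_0,\rho_1)\ge1-\mathsf{negl}(n)$ and the following property. For every uniform QPT distinguisher and every polynomial $p$, the advantage is at most $1/p(n)$ for infinitely many $n$.

If no such pair exists, every statistically far pair can be distinguished with inverse-polynomial advantage for all sufficiently large $n$. The distinguisher can determine the sign of its advantage by sampling.

### 2.3 Efficient Operators

**Definition 2.3.** A family $(X_{n,i})$ of operators on $\mathrm{poly}(n)$ qubits is *efficient* if there are a polynomial $b$ and a polynomial-time algorithm that, on input $(1^n,i,1^q)$, outputs a unitary circuit $U$ with
$$\big\|\,b(n)(\langle0|\otimes I)U(|0\rangle\otimes I)-X_{n,i}\big\|\le1/q.$$
Here $i$ may include polynomially bounded real parameters. A state or an instrument is *efficient* if it can be implemented with error $1/q$ in time $\mathrm{poly}(n,q)$.

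**Lemma 2.4 (Block-encoding calculus [GSLW19]).**

1. *Efficiency is preserved by adjoints, by products of two operators, and by linear combinations with polynomially many, polynomially bounded, efficiently computable coefficients. It is therefore preserved by integrating a polynomially Lipschitz family over an interval of polynomial length.*
2. *The accepting POVM element of a QPT algorithm is efficient. If $X$ is an efficient operator and $\omega$ an efficient state, then $\operatorname{Tr}_2[(I\otimes\omega)X]$ is efficient.*
3. *If $X$ is efficient and Hermitian, then $f(X)$ is efficient, provided $f$ is efficiently computable and polynomially bounded, with $|f(x)-f(y)|\le\mathrm{poly}(n)|x-y|^{1/2}$ on $[-b(n),b(n)]$.*
4. *An instrument with polynomially many efficient Kraus operators is efficient. In particular, efficient unitaries can be applied.*

These follow, respectively, from linear combinations of unitaries, purification, polynomial approximation with singular value transformation, and oblivious amplitude amplification. We nest these rules only to constant depth. We also run polynomially many efficient instruments in sequence, in which case their errors add.

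## 3 An Entropy Test from the Non-Existence of EFI

**Theorem 3.1.** *Assume that infinitely-often EFI pairs do not exist. Let $\varrho$ be an indexed sampler and $\delta\le1$ an inverse polynomial. There are a polynomial $N$ and an efficient Hermitian operator $\Phi$ on $N$ registers such that, for all sufficiently large $n$ and every state $\omega$,*
$$\operatorname{Tr}\Phi\omega-S(\omega)\ \ge\ \operatorname{Tr}\Phi\varrho^{\otimes N}-NS(\varrho)-N\delta.$$

We use the following lemma, which is proved at the end of the section.

**Lemma 3.2.** *Assume that infinitely-often EFI pairs do not exist. Let $(\xi_{i,0},\xi_{i,1})$ be indexed samplers and $\gamma$ an inverse polynomial. There is a QPT algorithm $\mathsf{Dis}$ such that, for all sufficiently large $n$, every $i$ with $\mathsf{TD}(\xi_{i,0},\xi_{i,1})\ge1-2^{-n}$, and both bits $b$,*
$$\Pr[\mathsf{Dis}(i,\xi_{i,b})=b]\ge1-\gamma.$$

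*Proof of Theorem 3.1.* Let $\varrho$ have $m$ qubits and entropy $S$. Take $N\ge24n/\delta$ large enough for Lemma 2.1 with $\theta=\delta/4$. Put
$$M=Nm,\qquad\gamma=\delta/(16m),\qquad d=e^{N(S+\delta/4)},\qquad e^k=4^{2n+1}d.$$
Then $k+1\le N(S+\delta/2)$.

For $0\le\ell\le M$, let $\mathsf{Ext}_\ell$ apply a random Clifford unitary and output its description together with the first $\ell$ qubits. The Clifford group is a 2-design, so the decoupling bound [HHWY08] gives, for every $\omega'\ge0$,
$$\big\|\mathsf{Ext}_\ell(\omega')-\operatorname{Tr}(\omega')\,\mathsf{Ext}_\ell(I/2^M)\big\|_1\le\sqrt{2^{2\ell-M}\operatorname{Tr}\omega'^2}.\tag{2}$$
Sampling the unitary with statistical error $2^{-n}$ adds $O(2^{-n})$ when $\operatorname{Tr}\omega'\le1$.

Apply Lemma 3.2 to the pairs $\xi_{\ell,0}=\mathsf{Ext}_\ell(\varrho^{\otimes N})$ and $\xi_{\ell,1}=\mathsf{Ext}_\ell(I/2^M)$. Let $\ell^*$ be the least integer with $2^{2\ell^*-M}\ge4^nd$. Suppose that $\ell^*\le M$. For each unitary, the typical part of $\varrho^{\otimes N}$ is then mapped to an operator of rank at most $d\,2^{M-\ell^*}\le4^{-n}2^{\ell^*}$. So the pair with index $\ell^*$ has trace distance at least $1-2^{-n}$.

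**Construction.** On input $\omega$, the test works as follows.

1. For each $\ell$, estimate both error probabilities of $\mathsf{Dis}(\ell,\cdot)$ to within $\gamma$, with total failure probability $2^{-n}$.
2. Choose the least $\ell$ for which both estimates are at most $2\gamma$. If there is none, accept.
3. Accept if and only if $\mathsf{Dis}(\ell,\mathsf{Ext}_\ell(\omega))=0$.

Let $E$ be the accepting POVM element, and set $\Phi=M(I-E)$.

**Analysis.** We have $\operatorname{Tr}E\varrho^{\otimes N}\ge1-4\gamma$. We claim that $\operatorname{Tr}E\omega'\le4\gamma$ whenever $0\le\omega'\le e^{-k}I$ and $\operatorname{Tr}\omega'\le1$.

Note that $e^k\ge4^n2^{2\ell^*-M}$. If $\ell^*>M$, then $\operatorname{Tr}\omega'\le4^{-n}$ and the claim holds. Otherwise, when the estimates are correct, the test chooses some $\ell\le\ell^*$ whose error probabilities are at most $3\gamma$. For this $\ell$, the right side of (2) is at most $2^{-n}$. This proves the claim.

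Now let $\omega$ be any state, and let $q$ be its weight on eigenvalues above $e^{-k}$. By the claim, $\operatorname{Tr}E\omega\le q+4\gamma$. Therefore
$$S(\omega)\le1+k+(1-q)M\le N(S+\delta/2)+\operatorname{Tr}\Phi\omega+4\gamma M.$$
Since $\operatorname{Tr}\Phi\varrho^{\otimes N}\le4\gamma M$ and $8\gamma M=N\delta/2$, the theorem follows. ∎

*Proof of Lemma 3.2.* **A weak distinguisher for all indices.** Put $k=\lceil n/\gamma\rceil$. Let $\zeta_{i,b}$ be the uniform mixture of the states $\xi_{i,b_1}\otimes\dots\otimes\xi_{i,b_k}$ with $b_1\oplus\dots\oplus b_k=b$. For the indices in the statement, $\mathsf{TD}(\zeta_{i,0},\zeta_{i,1})\ge1-k2^{-n}$, so $F(\zeta_{i,0},\zeta_{i,1})\le2^{-n/3}$.

Let $|\psi_{i,b}\rangle$ be efficiently generated purifications of $\zeta_{i,b}$. Obtain $\zeta'_{i,b}$ from
$$\big(|0\rangle|\psi_{i,0}\rangle+(-1)^b|1\rangle|\psi_{i,1}\rangle\big)/\sqrt2$$
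by keeping only the first qubit and the purifying register. By Uhlmann's theorem, $\mathsf{TD}(\zeta'_{i,0},\zeta'_{i,1})=F(\zeta_{i,0},\zeta_{i,1})$. Since $\mathsf{TD}+F\ge1$, the two states $\zeta_{i,b}\otimes\zeta'_{i,b}$ are at distance at least $1/2$ for *every* $i$.

Consider the sampler that, given $b$, chooses random bits $c_i$ of parity $b$ and outputs $\bigotimes_i(\zeta_{i,c_i}\otimes\zeta'_{i,c_i})^{\otimes n}$. Its two outputs are at distance $1-\mathsf{negl}(n)$, so some algorithm distinguishes them with advantage $1/p(n)$. By simulating the other indices and using a hybrid argument, we get advantage $1/(np)$ on $\zeta_{i,b}\otimes\zeta'_{i,b}$ for every $i$. For the indices in the statement, replacing $\zeta'_{i,b}$ by $\zeta'_{i,0}$ costs at most $2^{-n/3}$.

Fix such an index and write $\Delta=(\xi_{i,0}-\xi_{i,1})/2$. We have obtained an efficient Hermitian contraction $O$ with $\operatorname{Tr}O\Delta^{\otimes k}\ge\nu:=1/(2np)$.

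**Amplification.** Let $O_j=\operatorname{Tr}_{>j}[O(I\otimes\Delta^{\otimes(k-j)})]$. This is an efficient Hermitian contraction on the first $j$ registers. Take an inverse polynomial $\eta\le\nu^2/(4k)$ with $1/\eta$ an integer.

To *measure* $O_j$ means to apply the instrument with Kraus operators $\sqrt{h_\theta(O_j)}$, where $\theta\in\eta\mathbb Z\cap[-1,1]$ and $h_\theta(x)=\max(0,1-|x-\theta|/\eta)$. The outcome is an unbiased estimate of $O_j$. After outcome $\theta$, the expectation of $O_j$ is within $\eta$ of $\theta$.

Measure the scalar $O_0$ to get $\theta_0$. For $j=1,\dots,k$, choose a random bit $b_j$, append $\xi_{i,b_j}$, and measure $O_j$ to get $\theta_j$. Conditioned on the history before step $j$, the expectation of $(-1)^{b_j}\theta_j$ equals the current expectation of $O_{j-1}$. It is therefore within $\eta$ of $\theta_{j-1}$. With $v_j=\mathbb E\,\theta_j^2$ and $w_j=v_j+2\eta j$, this gives
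$$\mathbb E\big[((-1)^{b_j}\theta_j-\theta_{j-1})^2\big]\le w_j-w_{j-1}.$$
In particular $\nu^2\le w_0\le\dots\le w_k\le2$ and $v_j\ge w_j/2$.

The algorithm $\mathsf{Dis}$ chooses $j\in[k]$ uniformly. It runs the process through step $j-1$ and keeps the result with probability $\theta_{j-1}^2$, restarting otherwise. A trial succeeds with probability at least $\nu^2/2$. It then places its input in register $j$, measures $O_j$, and outputs $0$ if and only if $\theta_j\theta_{j-1}>0$.

An error implies $((-1)^b\theta_j-\theta_{j-1})^2\ge\theta_{j-1}^2$. For uniform $b$ and fixed $j$, the error probability is thus at most
$$\min\Big\{1,\frac{w_j-w_{j-1}}{v_{j-1}}\Big\}\le\min\Big\{1,\,2\Big(\frac{w_j}{w_{j-1}}-1\Big)\Big\}\le3\log\frac{w_j}{w_{j-1}}.$$
The average over $j$ is $O(\log n)/k\le\gamma/4$. Implement the procedure, with a polynomial cap on restarts, to error $\gamma/4$. The error for each $b$ is then at most $\gamma$. ∎

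## 4 Thermalizing One Copy at a Time

**Theorem 4.1.** *Assume that infinitely-often EFI pairs do not exist. Let $\varrho$ be an indexed sampler with full-rank outputs, and let $A$ be the Pauli $X$ operator on its first qubit. Suppose that $A\varrho A\le C\varrho$ for a polynomial $C\ge1$. For every inverse polynomial $\gamma$ there are Hermitian contractions $Y_u$, $u\in\mathbb R$, such that for all sufficiently large $n$ and all $u$,*
$$\big\|(Y_u-\varrho^{iu}A\varrho^{-iu})\varrho^{1/2}\big\|_2\le\gamma(1+|u|).$$
*The family is polynomially Lipschitz in $u$, and it is efficient for polynomially bounded $u$.*

### 4.1 The Thermalization Step

Let $\Phi$ be Hermitian with $\|\Phi\|\le M$, let $A$ be a Hermitian unitary on the same space, and let $0<\eta\le1$. Put $T=\pi/\eta$, and write $\mathbb E_r$ for the average over $r\in[-T,T]$. Define
$$A(r)=e^{i\Phi r}Ae^{-i\Phi r},\qquad f(r)=\cos(\eta r/2),\qquad B(r)=f(r)A(r)\quad(|r|\le T).$$
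Since $f(\pm T)=0$, the function $B$ has a continuous $2T$-periodic extension. Its Fourier coefficients are $B_k=\mathbb E_r\,B(r)e^{-i\eta kr}$.

The battery has levels $l=0,\dots,J-1$, where $J=2\lceil(2M+1)/\eta^2\rceil$. Its Hamiltonian is $P=\sum_l\eta l\,|l\rangle\langle l|$, and its Gibbs state is $g=\sum_lg_l|l\rangle\langle l|\propto e^{-P}$. Let
$$V=\sum_{l,l'}B_{l-l'}\otimes|l'\rangle\langle l|.$$
The channel $\mathsf{Therm}_\Phi$ does the following.

1. Append a battery in state $g$.
2. With probability $1/2$, do nothing. With probability $1/4$, apply $e^{iV}$. With probability $1/4$, apply $e^{i\Phi r}$ for a uniform $r\in[-T,T]$.
3. Discard the battery.

Write $\mathcal F_\Phi(\sigma)=\operatorname{Tr}\Phi\sigma-S(\sigma)$. The next lemma is proved in Section 4.3.

**Lemma 4.2.** *Let $\sigma$ be a full-rank state with $A\sigma A\le C\sigma$. The number $\mathcal F_\Phi(\sigma)-\mathcal F_\Phi(\mathsf{Therm}_\Phi(\sigma))+\eta$ is positive; call it $\kappa^4$. For all real $u$,*
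$$\big\|\sigma^{iu}A\sigma^{1/2-iu}-A(-u)\sigma^{1/2}\big\|_2=O\big(C(1+|u|)\sqrt\kappa\big),$$
*where the implied constant is absolute.*

### 4.2 Proof of Theorem 4.1

Take $N$ and $\Phi$ from Theorem 3.1, with $\delta$ to be chosen, and set $\eta=\delta$. Define
$$\Phi_j=\operatorname{Tr}_{>j}\big[\Phi\,(I\otimes\varrho^{\otimes(N-j)})\big].$$
Starting from the empty state $\omega_0$, let
$$\sigma_j=\omega_{j-1}\otimes\varrho,\qquad\omega_j=\mathsf{Therm}_{\Phi_j}(\sigma_j),$$
where $A$ acts on register $j$. Since $\omega_j\ge\sigma_j/2$, all these states have full rank. Also $A\sigma_jA\le C\sigma_j$.

By the definition of $\Phi_j$, we have $\mathcal F_{\Phi_j}(\sigma_j)=\mathcal F_{\Phi_{j-1}}(\omega_{j-1})-S(\varrho)$. Hence the numbers $\kappa_j$ of Lemma 4.2 satisfy
$$\sum_{j=1}^N\kappa_j^4=N\eta+\operatorname{Tr}\Phi\varrho^{\otimes N}-NS(\varrho)-\mathcal F_\Phi(\omega_N)\le2N\delta.$$
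By concavity, the average of $\sqrt{\kappa_j}$ is at most $(2\delta)^{1/8}$. Define
$$Y_u=\frac1N\sum_{j=1}^N\operatorname{Tr}_{<j}\big[(\omega_{j-1}\otimes I)\,e^{-i\Phi_ju}Ae^{i\Phi_ju}\big].$$
This is a Hermitian contraction, and it is $2\|\Phi\|$-Lipschitz in $u$.

Because $\sigma_j$ is a product state, $\sigma_j^{iu}A\sigma_j^{-iu}=I\otimes\varrho^{iu}A\varrho^{-iu}$. The map $X\mapsto\operatorname{Tr}_{<j}[(\omega_{j-1}^{1/2}\otimes I)X]$ is the adjoint of a Hilbert–Schmidt isometry, so it is a contraction. Apply it to the difference in Lemma 4.2 and average over $j$ to get
$$\big\|(Y_u-\varrho^{iu}A\varrho^{-iu})\varrho^{1/2}\big\|_2=O\big(C(1+|u|)\delta^{1/8}\big).$$
It suffices to take $\delta$ to be a small constant times $(\gamma/C)^8$.

It remains to check efficiency. By Lemma 2.4, the operators $\Phi_j$, $B_k$, $V$ and $e^{iV}$ are efficient, and so is each channel $\mathsf{Therm}_{\Phi_j}$. The definition of this channel does not involve the earlier steps. Thus $\omega_j$ is generated by a sequence of $j$ efficient channels, and $Y_u$ is efficient. ∎

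### 4.3 Proof of Lemma 4.2

**Energy is nearly conserved.** The operator $V$ is the compression of multiplication by $B(r)$ to the span of the functions $e^{-i\eta lr}$, $0\le l<J$. So $V$ is Hermitian and $\|V\|\le1$.

Taking Fourier coefficients in $B'(r)=f'(r)A(r)+i[\Phi,B(r)]$ shows that $[\Phi,B_k]-\eta kB_k$ is the $k$th coefficient of $if'(r)A(r)$. Therefore $[\Phi+P,V]$ is the compression of multiplication by $if'(r)A(r)$, and its norm is at most $\eta/2$. Consequently, step 2 changes the expectation of $\Phi+P$ by at most $\eta/8$.

**Small dissipation gives approximate invariance.** Let $\tau=\sigma\otimes g$. For any unitary $U$, the Pinsker and Powers–Størmer inequalities give
$$S\Big(\frac{\tau+U\tau U^\dagger}2\Big)-S(\tau)\ge\frac18\|\tau-U\tau U^\dagger\|_1^2\ge\frac18\big\|[U,\tau^{1/2}]\big\|_2^4.$$
Put $e_0=\|[e^{iV},\tau^{1/2}]\|_2$ and $e(r)=\|[e^{i\Phi r},\sigma^{1/2}]\|_2$. By concavity, step 2 raises the entropy by at least $(e_0^4+\mathbb E_re(r)^4)/16$.

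Before step 2, the joint free energy is $\mathcal F_\Phi(\sigma)+\mathcal F_P(g)$. Afterwards it is at least $\mathcal F_\Phi(\mathsf{Therm}_\Phi(\sigma))+\mathcal F_P(g)$, by subadditivity and the Gibbs principle. Hence
$$e_0^4+\mathbb E_re(r)^4+\eta\le16\kappa^4.\tag{3}$$
This proves positivity. The left side in the lemma is at most $2$, so we may assume $\kappa\le1$.

For $x,y\in[-1,1]$ we have $|x-y|\le2|e^{ix}-e^{iy}|$. Working in an eigenbasis of $V$, we get
$$\big\|[V,\tau^{1/2}]\big\|_2\le2e_0\le4\kappa.\tag{4}$$

**Energy changes match likelihood ratios.** Write matrices in an eigenbasis of $\sigma$, with eigenvalues $p_a$. Set
$$x_{abk}=\log(p_a/p_b)+\eta k,\qquad\Sigma=\sum_{k\in\mathbb Z}\sum_{a,b}|B_k(a,b)|^2\,p_b\min(1,x_{abk}^2).$$
We show that $\Sigma=O(C\kappa)$ by splitting the sum into three parts.

*Terms with $|k|\le J/2$ and $p_a\ge\kappa p_b$.* For $k=l-l'$, the corresponding entry of $[V,\tau^{1/2}]$ is $B_k(a,b)(\sqrt{p_bg_l}-\sqrt{p_ag_{l'}})$. Moreover
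$$\big(\sqrt{p_bg_l}-\sqrt{p_ag_{l'}}\big)^2=\max(p_bg_l,p_ag_{l'})\big(1-e^{-|x_{abk}|/2}\big)^2\ge\frac{\kappa p_b}9\,g_{\min(l,l')}\min(1,x_{abk}^2).$$
For fixed $k$, the index $\min(l,l')$ takes each of the first $J/2$ values, and these levels have total weight at least $1/2$. By (4), this part contributes $O(\kappa)$.

*Terms with $|k|>J/2$.* By Parseval's identity,
$$\sum_k(\eta k)^2\|B_k\sigma^{1/2}\|_2^2=\mathbb E_r\|B'(r)\sigma^{1/2}\|_2^2\le(2M+1)^2.$$
By the choice of $J$, this part contributes at most $\eta^2$, which is $O(\kappa)$ by (3).

*Terms with $p_a<\kappa p_b$.* By Parseval's identity, these contribute at most
$$\mathbb E_r\sum_{p_a<\kappa p_b}\big|(A(r)\sigma^{1/2})(a,b)\big|^2.$$
Let $\tilde A=\sigma^{-1/2}A\sigma^{1/2}$. The hypothesis gives $\|\tilde A\|\le\sqrt C$. Put $U=e^{i\Phi r}$ and $W=U\tilde AU^\dagger$. Commuting $\sigma^{1/2}$ past $U^\dagger$ and then past $U$ gives
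$$\big\|A(r)\sigma^{1/2}-\sigma^{1/2}W\big\|_2\le(1+\sqrt C)\,e(r).$$
Also
$$\sum_{p_a<\kappa p_b}p_a|W(a,b)|^2\le\kappa\|W\sigma^{1/2}\|_2^2\le C\kappa.$$
By (3), this part contributes $O(C\kappa)$.

**Back to the time domain.** Parseval's identity now gives
$$\mathbb E_r\big\|\sigma^{iu}B(r)\sigma^{1/2-iu}-B(r-u)\sigma^{1/2}\big\|_2^2=\sum_{k,a,b}|B_k(a,b)|^2p_b\,|e^{iux_{abk}}-1|^2=O\big((1+|u|)^2C\kappa\big).$$

For $|r|\le T$ we have $\|B(r-u)-f(r)A(r-u)\|\le\eta|u|$. If $|r-u|\le T$, this holds because $f$ is $\eta/2$-Lipschitz. Otherwise, the periodic extension of $f$ vanishes somewhere between $r$ and $r-u$, so both terms have norm at most $\eta|u|/2$.

On $|r|\le T/2$ we have $f(r)^2\ge1/2$. Averaging over this interval and using (3), we find a value of $r$ such that $e(r)=O(\sqrt{C\kappa})$ and
$$\big\|\sigma^{iu}A(r)\sigma^{1/2-iu}-A(r-u)\sigma^{1/2}\big\|_2=O\big((1+|u|)\sqrt{C\kappa}\big).$$
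Put $\hat\sigma=e^{-i\Phi r}\sigma e^{i\Phi r}$. By unitary invariance,
$$\big\|\hat\sigma^{iu}A\hat\sigma^{1/2-iu}-A(-u)\hat\sigma^{1/2}\big\|_2=O\big((1+|u|)\sqrt{C\kappa}\big).\tag{5}$$

**Replacing $\hat\sigma$ by $\sigma$.** We have $\|\hat\sigma^{1/2}-\sigma^{1/2}\|_2=e(r)$. The functions $x\mapsto x^{1\pm2iu}$ are $(1+2|u|)$-Lipschitz on $(0,\infty)$, so $\|\hat\sigma^{1/2\pm iu}-\sigma^{1/2\pm iu}\|_2\le(1+2|u|)e(r)$. Thus each approximation in
$$\hat\sigma^{iu}A\hat\sigma^{1/2-iu}\approx\hat\sigma^{iu}A\sigma^{1/2-iu}=\hat\sigma^{iu}\sigma^{1/2}\tilde A\sigma^{-iu}\approx\hat\sigma^{1/2+iu}\tilde A\sigma^{-iu}\approx\sigma^{1/2+iu}\tilde A\sigma^{-iu}=\sigma^{iu}A\sigma^{1/2-iu}$$
has Hilbert–Schmidt error at most $\sqrt C(1+2|u|)e(r)$. Replacing $A(-u)\hat\sigma^{1/2}$ by $A(-u)\sigma^{1/2}$ costs $e(r)$. Substituting these into (5) proves the lemma. ∎

## 5 Probability Estimation for Quantum States

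For a sampler with $m$ output qubits, write $\Lambda=m+n+1$.

**Theorem 5.1 (Restatement of Theorem 1.2).** *The following are equivalent. In conditions 2 and 3, the guarantees are for all sufficiently large $n$.*

1. *Infinitely-often EFI pairs do not exist.*
2. *For every sampler $\rho$ and inverse polynomial $\varepsilon$, there is an efficient $\varepsilon$-estimator $H$ for $\rho$ with $0\le H\le\Lambda I$.*
3. *For every sampler $\rho$ and inverse polynomial $\varepsilon$, there is an efficient Hermitian $H$ with $\|\rho-e^{-H}/\operatorname{Tr}e^{-H}\|_1\le\varepsilon$.*

Condition 2 implies condition 3 by (1). For the main implication we use the following lemma, proved in Section 5.3.

**Lemma 5.2.** *Assume that infinitely-often EFI pairs do not exist. Let $\alpha,\beta$ be indexed samplers with $\beta/C\le\alpha\le C\beta$ for a polynomial $C$, and with all eigenvalues at least $2^{-\mathrm{poly}(n)}$. For every inverse polynomial $\varepsilon'$ there are efficient Hermitian operators $W,W'$ such that*
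$$\operatorname{Tr}W\omega+\operatorname{Tr}W'\omega'\le D(\omega\|\omega')\quad\text{for all states }\omega,\omega',$$
*and, for all sufficiently large $n$,*
$$\operatorname{Tr}W\alpha+\operatorname{Tr}W'\beta\ge D(\alpha\|\beta)-\varepsilon'.$$

### 5.1 Estimators from the Non-Existence of EFI

We show that condition 1 implies condition 2. Obtain $\rho'$ from $\rho$ by replacing each qubit independently by $I/2$ with probability $\lambda\le1/4$. Then $\|\rho-\rho'\|_1\le2m\lambda$. By Fannes' inequality, we can choose a dyadic inverse polynomial $\lambda$ with
$$|S(\rho)-S(\rho')|+\Lambda\|\rho-\rho'\|_1\le\varepsilon/3.\tag{6}$$

Write $\omega_{[j]}$ for the marginal of $\omega$ on its first $j$ qubits. For every $m$-qubit state $\omega$,
$$\sum_{j=1}^mD\big(\omega_{[j]}\,\big\|\,\omega_{[j-1]}\otimes I/2\big)=m\log2-S(\omega).\tag{7}$$

Let $\alpha_j=\rho'_{[j]}$ and $\beta_j=\rho'_{[j-1]}\otimes I/2$. The noise gives $\alpha_j\ge\lambda\beta_j$. Since $\beta_j$ is the average of four Pauli conjugates of $\alpha_j$, we also have $\alpha_j\le4\beta_j$. All eigenvalues are at least $(\lambda/2)^m$. Take $W_j,W_j'$ from Lemma 5.2 with $\varepsilon'=\varepsilon/(3m)$, and put
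$$H_0=(m\log2)I-\sum_{j=1}^m\Big(W_j+\tfrac12\operatorname{Tr}_jW'_j\Big),$$
where each term is extended by the identity.

By (7), $\operatorname{Tr}H_0\omega\ge S(\omega)$ for every $\omega$, and $\operatorname{Tr}H_0\rho'\le S(\rho')+\varepsilon/3$. In particular $H_0\ge0$ and $\operatorname{Tr}e^{-H_0}\le1$. Define
$$H=\min(H_0,m+n)+e^{-n}I.$$
This operator is efficient and satisfies $0\le H\le\Lambda I$.

**One-sidedness.** We have $\operatorname{Tr}e^{-H}\le\exp(-e^{-n})\,(1+2^me^{-m-n})\le1$.

**Accuracy.** Since $H\le H_0+e^{-n}I$, inequality (6) gives
$$\operatorname{Tr}H\rho\le\operatorname{Tr}H_0\rho'+e^{-n}+\Lambda\|\rho-\rho'\|_1\le S(\rho)+\varepsilon.\qquad∎$$

### 5.2 Hardness of Estimation from EFI

We show that condition 3 implies condition 1. Let $(\rho_0,\rho_1)$ be an infinitely-often EFI pair. Following [CCC+25], set
$$\alpha=\frac12\sum_b|b\rangle\langle b|\otimes\rho_b,\qquad\beta=\frac I2\otimes\frac{\rho_0+\rho_1}2.\tag{8}$$
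Then $\alpha-\beta=\frac14(|0\rangle\langle0|-|1\rangle\langle1|)\otimes(\rho_0-\rho_1)$, so a distinguisher for $(\alpha,\beta)$ gives one for $(\rho_0,\rho_1)$. By Pinsker's inequality, $S(\beta)-S(\alpha)=D(\alpha\|\beta)\ge1/3$.

Apply condition 3 to $\alpha$ with $\varepsilon=1/(n\Lambda)$, and let $\tau=e^{-H}/Z$ be the resulting Gibbs state. Put $H_z=\min(H+z,\Lambda)$. For $z=\log Z$ we have $0\le H_z\le-\log\tau$ and $\operatorname{Tr}e^{-H_z}\le1+e^{-n}$. By Fannes' inequality and the Gibbs principle,
$$\operatorname{Tr}H_z\alpha\le S(\alpha)+o(1),\qquad\operatorname{Tr}H_z\beta\ge S(\beta)-o(1).$$

Since $|\log Z|\le m+\|H\|$, a distinguisher can try all $z$ in this range on a grid of spacing $1/n$. It estimates $\operatorname{Tr}H_z(\beta-\alpha)$ from its own samples and measures the best $H_z$ on its input. Its advantage is inverse-polynomial for all sufficiently large $n$, which is a contradiction. ∎

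### 5.3 Proof of Lemma 5.2

**Kosaki's bound.** We derive the form that we need. For an operator $x$ and $v>0$, let
$$Q_v(x;\omega,\omega')=\|(I-x)\omega^{1/2}\|_2^2+v^{-1}\|\omega'^{1/2}x\|_2^2.$$
Diagonalize $\omega=\sum_bp_b|\phi_b\rangle\langle\phi_b|$ and $\omega'=\sum_aq_a|\chi_a\rangle\langle\chi_a|$. Put $o_{ab}=\langle\chi_a|\phi_b\rangle$ and $x_{ab}=\langle\chi_a|x|\phi_b\rangle$. Then
$$Q_v=\sum_{a,b}\big(p_b|o_{ab}-x_{ab}|^2+v^{-1}q_a|x_{ab}|^2\big).$$

Let $R$ be the random variable that equals $q_a/p_b$ with probability $p_b|o_{ab}|^2$. Minimizing entry by entry gives $\min_xQ_v=\mathbb E[R/(v+R)]$. For full-rank states the minimizer $x^*_v$ has entries $o_{ab}\,v/(v+q_a/p_b)$, and
$$Q_v(x)-Q_v(x_v^*)=\|(x-x_v^*)\omega^{1/2}\|_2^2+v^{-1}\|\omega'^{1/2}(x-x_v^*)\|_2^2.\tag{9}$$
Furthermore,
$$D(\omega\|\omega')=\mathbb E[-\log R]=\int_0^\infty\Big(\frac1{1+v}-\mathbb E\frac R{v+R}\Big)\frac{dv}v.\tag{10}$$
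Since $\mathbb ER\le1$, Jensen's inequality shows that the integrand is nonnegative.

For $L>1$ and any continuous family $x_v$, define
$$W=\int_{1/L}^L\Big(\frac I{1+v}-(I-x_v)^\dagger(I-x_v)\Big)\frac{dv}v,\qquad W'=-\int_{1/L}^Lx_vx_v^\dagger\,\frac{dv}{v^2}.$$
Then
$$\operatorname{Tr}W\omega+\operatorname{Tr}W'\omega'=\int_{1/L}^L\Big(\frac1{1+v}-Q_v(x_v;\omega,\omega')\Big)\frac{dv}v\le D(\omega\|\omega').$$
This is the first assertion, and it holds whatever the operators $x_v$ are.

**Truncation.** From now on $(\omega,\omega')=(\alpha,\beta)$. The integrand of (10), including the factor $1/v$, equals $\mathbb E[1/(v+R)]-1/(1+v)$. Its integral over $v<1/L$ is at most $\mathbb E[1/R]/L=\operatorname{Tr}(\alpha^2\beta^{-1})/L\le C/L$. Its integral over $v>L$ is at most $1/L$. Taking $L=4C/\varepsilon'$ makes the total loss at most $\varepsilon'/2$.

**Choice of $x_v$.** Apply Theorem 4.1 to $\varrho=(|0\rangle\langle0|\otimes\alpha+|1\rangle\langle1|\otimes\beta)/2$. Put $c_u=\beta^{iu}\alpha^{-iu}$ and $\tilde c_u=\langle1|Y_u|0\rangle$. Since $Y_u$ is Hermitian, its two off-diagonal blocks give
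$$\|(\tilde c_u-c_u)\alpha^{1/2}\|_2,\ \ \|\beta^{1/2}(\tilde c_u-c_u)\|_2\ \le\ \sqrt2\,\gamma(1+|u|).\tag{11}$$
Define the efficient operators
$$x_v=\frac I2-\int_\gamma^{1/\gamma}\frac{v^{-iu}\tilde c_u-v^{iu}\tilde c_{-u}}{2i\sinh\pi u}\,du.$$

The entries of $c_u$ are $o_{ab}(q_a/p_b)^{iu}$. We use the identity
$$\frac1{1+e^y}=\frac12-\int_0^\infty\frac{\sin uy}{\sinh\pi u}\,du$$
with $y=\log(q_a/(vp_b))$. For $v\in[1/L,L]$ we have $|y|\le y_0$, where $y_0\ge1$ is a polynomial independent of $\gamma$. Restricting this integral to $[\gamma,1/\gamma]$ changes it by $O(\gamma y_0)$.

Together with (11), this bounds both $\|(x_v-x_v^*)\alpha^{1/2}\|_2$ and $\|\beta^{1/2}(x_v-x^*_v)\|_2$ by $O(\gamma y_0+\gamma\log(1/\gamma))$. By (9), using $x_v$ in place of $x_v^*$ loses
$$O\big(L\gamma^2(y_0+\log(1/\gamma))^2\big).$$
This is at most $\varepsilon'/2$ for a sufficiently small inverse polynomial $\gamma$. ∎

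## 6 Meta-Complexity of Quantum States

Fix polynomials $m$ and $t$. Define the $m$-qubit state $\mu^t$ as follows. With probability $1/2$, output $I/2^m$. Otherwise choose $\Pi\leftarrow\{0,1\}^t$, run a universal Turing machine on $(\Pi,1^n)$ for $t$ steps, run the quantum circuit that it prints, and output the first $m$ qubits. If the description is invalid, output $I/2^m$. Set $\mathbf K^t=-\log\mu^t$.

As in the coding theorem of [CGG+25], a random program begins with the description of a given sampler with constant probability. So there is a polynomial $t_0$ such that every $t'$-time sampler $\rho$ with $m$ output qubits satisfies
$$\rho\le C_\rho\,\mu^t\quad\text{whenever }t\ge t_0(t'),\tag{12}$$
for a constant $C_\rho$. Nonnegativity of relative entropy and operator monotonicity of the logarithm then give
$$S(\rho)\le\operatorname{Tr}\mathbf K^t\rho\le S(\rho)+\log C_\rho.\tag{13}$$

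Define the *error* of a Hermitian operator $G$ as $\|(G-\mathbf K^t)(\mu^t)^{1/2}\|_2$. This is the root-mean-square error made by measuring $G$ on an eigenvector of $\mu^t$, drawn with probability equal to its eigenvalue. By (12), the same quantity with $\rho^{1/2}$ in place of $(\mu^t)^{1/2}$ is larger by a factor of at most $\sqrt{C_\rho}$.

**Theorem 6.1 (Restatement of Theorem 1.3).** *The following are equivalent, with guarantees for all sufficiently large $n$.*

1. *Infinitely-often EFI pairs do not exist.*
2. *For all polynomials $m,t$ and every inverse polynomial $\varepsilon$, there is an efficient Hermitian $G$ with error at most $\varepsilon$ and $\operatorname{Tr}e^{-G}\le1$.*
3. *For all polynomials $m,t$, there is an efficient Hermitian $G$ with error at most $\sqrt n$.*

*Proof.* Assume condition 1. Let $G$ be an $\varepsilon'$-estimator for $\mu=\mu^t$ from Theorem 5.1, and put $\tau=e^{-G}$. The spectra of $\mu^{1/2}$ and $\tau^{1/2}$ lie in $[e^{-\Lambda/2},1]$, where $x\mapsto-2x\log x$ is $(\Lambda+2)$-Lipschitz. By (1) and the Powers–Størmer inequality,
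$$\|(G-\mathbf K^t)\mu^{1/2}\|_2\le\|G(\mu^{1/2}-\tau^{1/2})\|_2+\|G\tau^{1/2}-\mathbf K^t\mu^{1/2}\|_2\le(2\Lambda+2)\big(3\sqrt{\varepsilon'}\big)^{1/2}.$$
A small inverse polynomial $\varepsilon'$ gives condition 2. Condition 2 implies condition 3.

Assume condition 3, and suppose that an infinitely-often EFI pair exists. Take $\alpha,\beta$ from (8), and choose $m,t$ so that (12) covers $\alpha^{\otimes n}$ and $\beta^{\otimes n}$. By (13) and the Cauchy–Schwarz inequality,
$$\operatorname{Tr}G(\beta^{\otimes n}-\alpha^{\otimes n})\ge n/3-O(\sqrt n).$$
Since $\|G\|$ is polynomially bounded, measuring $G$ gives an inverse-polynomial advantage. A hybrid argument then distinguishes $\alpha$ from $\beta$ for all sufficiently large $n$, which is a contradiction. ∎

## 7 Quantum State Verification through Kolmogorov Complexity

For a state $\rho$ on $s$ registers, let $\bar\rho$ be the average of its single-register marginals. Correctness and case (a) below give adaptive verifiability as defined in [CGG+25, Section 4.2].

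**Theorem 7.1 (Restatement of Theorem 1.4).** *Assume that infinitely-often EFI pairs do not exist. For every sampler $\sigma$ and constant $c>0$ there is a polynomial $s$ with the following property. For every polynomial $t$ there is a QPT algorithm $\mathsf{Ver}$ such that, for all sufficiently large $n$:*

**Correctness:** *$\mathsf{Ver}$ accepts $\sigma^{\otimes s}$ with probability at least $1-n^{-c}$.*

**Adaptive-Soundness:** *$\mathsf{Ver}$ accepts $\rho$ with probability at most $1-\mathsf{TD}(\bar\rho,\sigma)+n^{-c}$, provided that either*

- *(a) $\rho$ is the output of a fixed uniform $t$-time adversary, or*
- *(b) $\rho$ is any state with $\|\rho\|\le\exp\big(-s(S(\sigma)-n^{-2c}/40)\big)$.*

*Proof.* **Notations.** Put $S=S(\sigma)$, $\delta=n^{-c}/5$ and $\theta=\delta^2/9$. Let $s$ be a sufficiently large multiple of $n\Lambda^2/\theta^2$. Take a $\theta/2$-estimator $H$ for $\sigma$, and let $K$ be the sum of $H$ over the $s$ registers.

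**Construction.**

1. Using fresh copies of $\sigma$, estimate $\operatorname{Tr}H\sigma$ to within $\theta/2$, with failure probability $2^{-n}$. The estimate $h$ lies on a grid of polynomial size $\Gamma$.
2. Apply the two-outcome instrument whose accepting Kraus operator is $f_1(K/s-h)$. Here $f_1$ equals $1$ below $\theta$, equals $0$ above $2\theta$, and is linear in between. Reject on the other outcome.
3. Accept according to the POVM element $f_2(G/s-h)$. Here $f_2$ equals $0$ below $-4\theta$, equals $1$ above $-3\theta$, and is linear in between.

To define $G$, apply steps 1 and 2 to the state $\mu^{t_0(t)}$ on $s$ registers and forget the outcomes. Call the result $\mu$. Theorem 5.1, applied to a sampler that approximates $\mu$, gives an efficient $G$ with
$$\operatorname{Tr}e^{-G}\le1,\qquad\|\mu-e^{-G}\|_1\le\delta/n.$$

We analyze the ideal measurements and implement them with total error $\delta$. When step 1 succeeds, $|h-S|\le\theta$.

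**Correctness.** By Hoeffding's inequality, step 2 accepts $\sigma^{\otimes s}$ except with probability $2^{-n}$, and so it disturbs this state negligibly. The rejecting element of step 3 is at most $\mathbf 1[G\le s(S-2\theta)]$. Since $\operatorname{Tr}e^{-G}\le1$, this projector has rank at most $e^{s(S-2\theta)}$. By Lemma 2.1, its weight on $\sigma^{\otimes s}$ is at most $e^{-s\theta}+4^{-n}$.

**Adaptive-Soundness.** Let $\epsilon=\mathsf{TD}(\bar\rho,\sigma)$ and $k=s(S-6\theta)$. Write $\rho=\rho_1+\rho_2$, where $\rho_1$ is the part of $\rho$ with eigenvalues above $e^{-k}$. We bound the two contributions separately.

*The part $\rho_1$.* In case (b) this part is zero. In case (a), let $\mathcal T$ be the completely positive map for running step 1 and accepting in step 2. By (12), $\mathcal T(\rho_1)\le C_\rho\mu$. Also $\mathcal T(\rho_1)$ has rank at most $\Gamma e^k$.

When step 1 succeeds, the accepting element of step 3 is at most $Q=\mathbf 1[G\ge s(S-5\theta)]$. Let $\Pi\le Q$ be the support projector of $Q\mathcal T(\rho_1)Q$. Then
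$$\operatorname{Tr}Q\mathcal T(\rho_1)=\operatorname{Tr}\Pi\mathcal T(\rho_1)\le C_\rho\operatorname{Tr}\Pi\mu\le C_\rho\big(\Gamma e^{-s\theta}+\delta/n\big)\le\delta.$$

*The part $\rho_2$.* When step 1 succeeds, step 2 accepts $\rho_2$ with weight at most $\operatorname{Tr}P\rho_2$, where
$$P=\mathbf 1[K\le s(S+3\theta)]\le e^{s(S+3\theta)}e^{-K}.$$
Choose a projector $E$ with $\operatorname{Tr}E(\bar\rho-\sigma)=\epsilon$. Let $R$ project onto the event that, when $E$ is measured on every register, the observed frequency is at most $\operatorname{Tr}E\sigma+2\delta$. Under $\rho$ the mean frequency is $\operatorname{Tr}E\sigma+\epsilon$, so
$$\operatorname{Tr}R\rho\le1-\epsilon+2\delta.$$

By (1), the state $\tilde\sigma=e^{-H}/\operatorname{Tr}e^{-H}$ is within trace distance $\delta$ of $\sigma$. One-sidedness gives $e^{-K}\le\tilde\sigma^{\otimes s}$. Hoeffding's inequality therefore yields $\operatorname{Tr}[e^{-K}(I-R)]\le e^{-2s\delta^2}$, and
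$$\|P(I-R)\rho_2^{1/2}\|_2^2\le e^{-k}\operatorname{Tr}[P(I-R)]\le e^{9s\theta-2s\delta^2}=e^{-s\delta^2}.$$
Since $\|PR\rho_2^{1/2}\|_2^2\le\operatorname{Tr}R\rho$, the triangle inequality gives
$$\operatorname{Tr}P\rho_2\le1-\epsilon+2\delta+3e^{-s\delta^2/2}.$$

Adding the two parts, the failure probability of step 1, and the implementation error gives at most $1-\epsilon+5\delta=1-\epsilon+n^{-c}$. ∎
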